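# Linear Quadratic Control of Generic Markov Jump Linear Systems with Singular Input Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how singular the input weight of a time-invariant Markov jump linear quadratic problem can be before the standard conclusions fail for typical systems. For any transition probabilities, input matrices and positive semi-definite weights, and for almost all state matrices, the ranks in the coupled difference Riccati equations (CDRE) follow an explicit integer recursion. The recursion decides up to which horizon the optimal control is unique. On the infinite horizon, solvability of the coupled algebraic Riccati equations (CARE) guarantees a stabilizing optimal feedback for almost all state matrices if and only if the recursion has only one fixed point.

We also count the positive semi-definite solutions of the CARE. Suppose that there are $n$ states and $L\ge2$ modes, all transitions are possible, and the weights are mode-independent, with state weight of rank $q<n$ and input weight of nullity $f\le n$. Then almost every system has at most two solutions, unless $(f-q)/(L-1)$ is an integer strictly between $0$ and $n-f$. In that case the bound is two plus an explicit Schubert number. With more than $n(L-1)/L$ inputs the bounds are attained on open sets, and two modes can produce $2^{cn^2}$ solutions for some $c>0$.

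## 1 Introduction

Markov jump linear systems (MJLS) describe plants whose parameters switch according to a Markov chain. They model failures, packet losses and changes of operating regime; see [1] for a general account.

The discrete-time linear quadratic regulation (LQR) problem for MJLS was solved on a finite horizon by Blair and Sworder [2]. Its infinite-horizon version was treated in [3], and later under weak detectability in [4]. Han, Li, Wang and Zhang [5] allowed a positive semi-definite input weight $R$ on a finite horizon. They showed that the optimal control is unique exactly when certain matrices $\Upsilon_i$ generated by the CDRE are invertible. On the infinite horizon they assumed $R>0$ and exact observability, and proved that stabilizability is equivalent to the existence of a unique positive definite solution of the CARE. Maximal and stabilizing solutions for more general weights are studied in [6]. These criteria apply to a given system. They do not say which singular weights can be expected to pass them.

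Without jumps, the typical behavior is well understood. Riccati solutions correspond to invariant subspaces [7], singular problems are governed by output-nulling subspaces [8], and generic nonsquare systems have no zeros [9]. For switching systems, the closest work known to us concerns stabilization alone. Haimovich and Braslavsky [10] gave sufficient conditions for generic stabilizability under arbitrary switching. Picchiotti, Alves Lima and Girard [11] characterized fixed-time stabilizability of a given system geometrically. Schubert calculus entered control theory through pole placement [12], [13].

The two halves of [5] thus raise a question that seems not to have been considered: *for a typical MJLS, how singular can $R$ be, and what replaces the unique solution of the CARE when it is too singular?* Section 2 computes all generic ranks of the CDRE, for every transition graph and all positive semi-definite weights. Section 3 gives a necessary and sufficient condition for the infinite-horizon theory to remain generically valid. For positive transition probabilities and mode-independent weights, it also bounds the generic number of solutions, sharply when there are enough inputs.

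Several tools are borrowed. Theorem 1 uses a ping-pong argument in the style of Tits [14], and the order arguments for concave maps go back to Krasnosel'skii [15]. Theorem 4 combines a standard torus degeneration [16] with the reality theorem of Mukhin, Tarasov and Varchenko [17], [18].

*Notations.* $X'$ is the transpose of $X$, and $X^\dagger$ is its Moore–Penrose inverse. A symbol without a mode index stands for an $L$-tuple. Products, ranges and inequalities of tuples are taken modewise. $\mathrm{Gr}(t,n)$ is the Grassmannian of $t$-dimensional subspaces of $n$-space. "Almost every" refers to Lebesgue measure. We use the dimension theory of semialgebraic sets [19]; in particular, such a set has positive measure if and only if it has nonempty interior.

## 2 Finite-Horizon LQR with Singular Weights

### 2.1 Problem Statement

Consider the system
$$x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^m, \tag{1}$$
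where $\theta$ is a Markov chain on $\{1,\dots,L\}$ with transition probabilities $\lambda_{ij}$. The control $u(k)$ may depend on $x(0)$ and $\theta(0),\dots,\theta(k)$. The cost is
$$J_N=\mathbb E\Big[\sum_{k=0}^N\big(x(k)'Q_{\theta(k)}x(k)+u(k)'R_{\theta(k)}u(k)\big)+x(N+1)'G_{\theta(N+1)}x(N+1)\Big],$$
with $Q_i,R_i,G_i\ge0$. Put $\mathcal N_i=\{j:\lambda_{ij}>0\}$, $\mathcal E_i(P)=\sum_j\lambda_{ij}P_j$ and
$$\Sigma_i(X)=X-XB_i(R_i+B_i'XB_i)^\dagger B_i'X,\qquad \mathcal R_i(P)=Q_i+A_i'\Sigma_i(\mathcal E_i(P))A_i .$$
With time counted backwards, the CDRE are
$$P(\ell)=\mathcal R^\ell(G),\qquad \Upsilon_i(\ell)=R_i+B_i'\mathcal E_i(P(\ell))B_i .$$

The optimal cost is $x(0)'P_{\theta(0)}(N+1)x(0)$. The optimal control is almost surely unique for every initial state, initial mode and horizon $0,\dots,N$ if and only if $\Upsilon_i(\ell)>0$ for all $i$ and all $\ell\le N$. Both facts follow by completing squares; compare [5, Theorem 1].

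*Problem 1:* Given $\lambda_{ij},B,Q,R,G$, determine for almost every $A$ the ranks of the $P_i(\ell)$, and which $\Upsilon_i(\ell)$ are invertible.

**Remark 1.** If the state matrices were drawn afresh at each step, general position would settle Problem 1. The difficulty is that the same $A_i$ acts repeatedly on subspaces that already depend on it.

### 2.2 Solution to Problem 1

The matrices $W_i(\ell)=\Sigma_i(\mathcal E_i(P(\ell)))$ satisfy $P(\ell+1)=Q+A'W(\ell)A$ and
$$W(\ell+1)=\Psi(W(\ell)),\qquad \Psi_i(W)=\Sigma_i\big(\mathcal E_i(Q+A'WA)\big).$$
Define the subspaces $H_i=(B_i\ker R_i)^\perp$ and $C_i=\operatorname{Im}\mathcal E_i(Q)$, and the integers
$$f_i=n-\dim H_i,\qquad q_i=\dim C_i,\qquad e_i=\dim(C_i\cap H_i).$$
For a tuple $U$ of subspaces and a vector $t$, put $\sigma_i(t)=\sum_{j\in\mathcal N_i}t_j$ and
$$\Theta_i(U)=\Big(C_i+\sum_{j\in\mathcal N_i}U_j\Big)\cap H_i,\qquad 
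\Phi_i(t)=\max\big\{e_i,\ \min\{n,\,q_i+\sigma_i(t)\}-f_i\big\}. \tag{2}$$

The map $\Phi$ is monotone and preserves the box $\mathcal D=\prod_i\{0,\dots,n-f_i\}$. Started at the bottom or the top of $\mathcal D$, its iterates reach the least fixed point $\underline t$ or the greatest fixed point $\bar t$, respectively, within $nL$ steps.

**Lemma 1.** *Let $X\ge0$ be a matrix, and let $F$ be $\mathcal R$ or $\Psi$.*

1. *$\operatorname{Im}\Sigma_i(X)=\operatorname{Im}X\cap H_i$. Hence $\operatorname{Im}\Psi(W)=\Theta(A'\operatorname{Im}W)$ for $W\ge0$.*
2. *$R_i+B_i'XB_i>0$ if and only if $B_i$ is injective on $\ker R_i$ and $\operatorname{Im}X+H_i=\mathbb R^n$.*
3. *$F$ is monotone and concave on positive semi-definite tuples, and $F(\tau W)\ge\tau F(W)$ for $0\le\tau\le1$.*
4. *A bounded nondecreasing positive semi-definite orbit of $F$ converges to a fixed point, whose range is the eventual range of the orbit.*

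*Proof.* We have
$$y'\Sigma_i(X)y=\min_u\big[u'R_iu+(y+B_iu)'X(y+B_iu)\big].$$
This is nonnegative, monotone and concave in $X$, which gives 3. It vanishes exactly on $\ker X+B_i\ker R_i$, which gives 1. The kernel of $R_i+B_i'XB_i$ is $\{u\in\ker R_i:B_iu\in\ker X\}$, which gives 2.

For 4, let $X_\ell$ be the orbit and $X_\infty$ its limit. The ranges increase and eventually equal $\operatorname{Im}X_\infty$. Hence $X_\ell\ge\tau_\ell X_\infty$ with $\tau_\ell\uparrow1$, and $\tau_\ell F(X_\infty)\le X_{\ell+1}\le F(X_\infty)$. ∎

For $t\in\mathcal D$, let $\mathcal G_t=\prod_j\mathrm{Gr}(t_j,n)$. Let $\mathcal G_t^\circ$ consist of the $U\in\mathcal G_t$ for which, for every $i$, the spaces
$$\operatorname{Im}Q_i+U_i,\qquad C_i+\sum_{j\in\mathcal N_i}U_j,\qquad H_i+C_i+\sum_{j\in\mathcal N_i}U_j \tag{3}$$
have the largest possible dimensions. This is a nonempty Zariski open set.

**Lemma 2.** *$\Theta$ maps $\mathcal G_t^\circ$ into $\mathcal G_{\Phi(t)}$, continuously in both the Euclidean and the Zariski topology.*

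*Proof.* The last two spaces in (3) have dimensions $\min\{n,q_i+\sigma_i\}$ and $\min\{n,n-f_i+q_i-e_i+\sigma_i\}$. Therefore
$$\dim\Theta_i(U)=\min\{n,q_i+\sigma_i\}-\min\{f_i,q_i-e_i+\sigma_i\}.$$
Since $e_i+f_i\le n$, this equals $\Phi_i(t)$. Sums and intersections of constant dimension are locally given by ratios of minors, which proves continuity. ∎

**Theorem 1.** *Fix $\lambda_{ij},B,Q,R,G$. Let $t_i(0)=\dim(\operatorname{Im}\mathcal E_i(G)\cap H_i)$ and $t(\ell+1)=\Phi(t(\ell))$. For almost every $A$, and all $i$ and $\ell\ge0$,*
$$\operatorname{rank}W_i(\ell)=t_i(\ell),\qquad \operatorname{rank}P_i(\ell+1)=\min\{n,\operatorname{rank}Q_i+t_i(\ell)\},$$
*and $\Upsilon_i(\ell+1)>0$ if and only if $B_i$ is injective on $\ker R_i$ and*
$$q_i-e_i+\sigma_i(t(\ell))\ge f_i. \tag{4}$$

The remaining matrices $\Upsilon_i(0)$ do not involve $A$.

*Proof.* Put $U(\ell)=A'\operatorname{Im}W(\ell)$, so that $U(\ell+1)=A'\Theta(U(\ell))$. Let $\mathcal A_\ell$ be the set of tuples $A$ of invertible matrices with $U(k)\in\mathcal G^\circ_{t(k)}$ for all $k\le\ell$. By Lemma 2 and induction, $\mathcal A_\ell$ is Zariski open. By Lemmas 1 and 2, all the assertions hold on $\bigcap_\ell\mathcal A_\ell$. A nonempty Zariski open set has null complement, so it suffices to construct one point of this intersection.

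Choose invertible matrices $E_j$, and let $F_j(d)$ be the span of the first $d$ columns of $E_j$. Since $\mathcal D$ is finite, we can arrange that
$$F(t):=(F_j(t_j))_j\in\mathcal G_t^\circ\qquad\text{for all }t\in\mathcal D.$$
Next choose invertible matrices $O_i$ such that $\operatorname{Im}W_i(0)$ and the finitely many spaces $\Theta_i(F(t))$ all have the following property of a subspace $T$:
$$\text{the first }\dim T\text{ rows of }O_i\text{ define an injective map on }T. \tag{5}$$
Property (5) is open. Hence each $F(t)$ has a compact neighborhood $\mathcal K_t\subset\mathcal G_t^\circ$ such that every member of $\Theta_i(\mathcal K_t)$ satisfies (5), for every $i$.

Now set
$$A_i'=E_i\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)\,O_i .$$
If $T$ satisfies (5), then $O_iT=\operatorname{Im}\binom{I}{Y}$ for some $Y$. The diagonal factor maps this to a space of the same form, with each entry of $Y$ multiplied by a positive power of $\varepsilon$. Thus $A_i'T\to F_i(\dim T)$ as $\varepsilon\to0$, uniformly on compact sets of such $T$. For small $\varepsilon>0$ we obtain
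$$U(0)\in\mathcal K_{t(0)},\qquad A'\Theta(\mathcal K_t)\subset\mathcal K_{\Phi(t)}\quad(t\in\mathcal D).$$
By induction, $U(\ell)\in\mathcal K_{t(\ell)}$ for every $\ell$. ∎

For mode-independent weights the answer has a closed form.

**Assumption 1.** All $Q_i$ equal one matrix of rank $q<n$, and all $R_i$ equal one matrix of nullity $f\le n$.

Then, for almost every $B$, each $B_i$ is injective on $\ker R_i$, and $f_i=f$, $q_i=q$, $e_i=\max\{q-f,0\}$. Our exceptional sets lie in countable unions of semialgebraic sets, so Fubini's theorem gives statements for almost every $(A,B)$.

For a nonempty set $\mathcal S$ of modes, define
$$\beta(\mathcal S)=\max_{y\in[0,1]^{\mathcal S}}\ \min_{i\in\mathcal S}\Big(\sum_{j\in\mathcal N_i\cap\mathcal S}y_j-y_i\Big),$$
and put $\beta_0=\beta(\{1,\dots,L\})$ and $\beta_1=\max_{\mathcal S}\beta(\mathcal S)$. Thus $0\le\beta_0\le\beta_1$.

**Corollary 1.** *Let Assumption 1 hold and let $G>0$. If*
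$$f-q\le\beta_0(n-f), \tag{6}$$
*then for almost every $(A,B)$ the optimal control is unique at every horizon. Otherwise, for almost every $(A,B)$, uniqueness fails at some horizon $N\le nL+1$.*

*Proof.* Here $\Upsilon(0)>0$, and $t(\ell)$ decreases from the top of $\mathcal D$ to $\bar t$. If $f\le q$, both (4) and (6) hold automatically. Let $f>q$. Then (4) holds for all $i$ and $\ell$ if and only if $\sigma_i(\bar t)\ge f-q$ for all $i$.

If these inequalities hold, then $f<n$ and $\bar t_i\le\sigma_i(\bar t)-(f-q)$. Taking $y=\bar t/(n-f)$ gives (6).

Conversely, (6) provides a real vector $z\in[0,n-f]^L$ with $z_i\le\sigma_i(z)-(f-q)$. Extend $\Phi$ to real vectors by (2). Then $z\le\Phi(z)$, so $z\le\bar t$ by monotonicity. Hence $\sigma_i(\bar t)\ge\sigma_i(z)\ge f-q$. ∎

**Remark 2.** For $L=1$, (6) is the familiar left-invertibility count $f\le q$. For an irreducible chain that is not a deterministic cycle, the Perron vector of the adjacency matrix shows that $\beta_0>0$. Such a chain tolerates a number of unpenalized inputs proportional to $n$, even when $Q=0$. If all $\lambda_{ii}>0$, then $y=(1,\dots,1)$ is optimal and $\beta(\mathcal S)=\min_{i\in\mathcal S}|\mathcal N_i\cap\mathcal S|-1$. If all $\lambda_{ij}>0$, then $\beta_0=\beta_1=L-1$.

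## 3 Infinite-Horizon LQR with Singular Weights

### 3.1 Problem Statement

We now minimize
$$J=\mathbb E\sum_{k=0}^\infty\big(x(k)'Q_{\theta(k)}x(k)+u(k)'R_{\theta(k)}u(k)\big)$$
over all controls. By a *solution of the CARE* we always mean a tuple $P\ge0$ with $P=\mathcal R(P)$. Solutions correspond bijectively to fixed points $W\ge0$ of $\Psi$, through $W_i=\Sigma_i(\mathcal E_i(P))$ and $P=Q+A'WA$.

**Definition 1.** A feedback $u(k)=K_{\theta(k)}x(k)$ is *stabilizing* if $\mathbb E|x(k)|^2\to0$ for every initial state and mode. It is *optimal* if it minimizes $J$ for every initial state and mode. System (1) is *stabilizable* if a stabilizing feedback exists.

**Definition 2.** A tuple $T$ of subspaces is an *invariant family* if $T=\Theta(A'T)$.

By Lemma 1, the range of a fixed point of $\Psi$ is an invariant family.

*Problem 2:* Determine when, for almost every system, solvability of the CARE guarantees a stabilizing optimal feedback, and how many solutions the CARE can have.

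For a feedback $K$, let $\mathcal L_i(X)=(A_i+B_iK_i)'\mathcal E_i(X)(A_i+B_iK_i)$. The feedback is stabilizing exactly when $\mathcal L^\ell(I)\to0$, and then $\mathcal L^\ell\to0$ geometrically. Comparing finite-horizon costs gives
$$\mathcal R^\ell(0)\le\mathcal R^\ell(G)\le\sum_{k<\ell}\mathcal L^k(Q+K'RK)+\mathcal L^\ell(G). \tag{7}$$
In particular, all orbits of $\mathcal R$ and $\Psi$ are bounded if (1) is stabilizable.

A solution $P$ of the CARE satisfies
$$x'P_ix=\min_u\big[x'Q_ix+u'R_iu+(A_ix+B_iu)'\mathcal E_i(P)(A_ix+B_iu)\big]. \tag{8}$$
A feedback attaining these minima has $P=Q+K'RK+\mathcal L(P)$, so its cost matrix is at most $P$. Consequently, whenever $\mathcal R^\ell(0)$ is bounded, its limit $P^*$ solves the CARE and gives the optimal cost $x(0)'P^*_{\theta(0)}x(0)$.

### 3.2 Stabilization

**Theorem 2.** *Fix $\lambda_{ij},B,Q,R$.*

*(a) If $\underline t=\bar t$, then for almost every $A$, system (1) is stabilizable if and only if the CARE has a solution. In that case the solution $P$ is unique, $\mathcal R^\ell(G)\to P$ geometrically for every $G\ge0$, and some optimal feedback is stabilizing.*

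*(b) If $\underline t\ne\bar t$, there is a nonempty open set of $A$ for which the CARE has a solution but no optimal feedback is stabilizing.*

*Proof.* (a) If (1) is stabilizable, then $P^*$ exists. For the converse, let $\nu=nL+1$. By Theorem 1, for almost every $A$ the tuples $\mathcal R^\nu(0)\le\mathcal R^\nu(I)$ have equal ranks, and hence equal kernels. Any solution $P$ satisfies $\mathcal R^\nu(0)\le P\le\mathcal R^\nu(cI)$ for large $c$, so it has these kernels too. Thus
$$\mathcal R^\nu(0)\ge\gamma P\quad\text{for some }\gamma\in(0,1).$$

The spaces $V_i(\ell)=\ker\mathcal R_i^\ell(I)$ increase from $V_i(0)=0$ to $V_i(\nu)=\ker P_i$. For $\ell<\nu$ and $x\in V_i(\ell+1)$, there is a $u$ with
$$Q_ix=0,\qquad R_iu=0,\qquad A_ix+B_iu\in V_j(\ell)\quad(j\in\mathcal N_i).$$
This $u$ attains the minimum in (8). Take a basis of $\ker P_i$ adapted to the spaces $V_i(\ell)$, and define $K_i$ on each basis vector by such a $u$, using the least possible $\ell$. Complete the basis, and use any minimizers on the remaining vectors. The minimizing pairs $(x,u)$ form a linear space, so $K$ attains (8) for all $x$.

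This feedback steers $\ker P_i$ to zero in $\nu$ steps, so $\mathcal L^\nu(I)\le c_1P$ for some $c_1$. Its $\nu$-step cost satisfies
$$P-\mathcal L^\nu(P)\ge\mathcal R^\nu(0)\ge\gamma P.$$
Hence $\mathcal L^{(j+1)\nu}(I)\le c_1(1-\gamma)^jP$, and $K$ is stabilizing.

Concavity gives $\mathcal R^\nu(\tau P)\ge(\tau+(1-\tau)\gamma)P$ for $0\le\tau\le1$. Together with (7), this yields
$$\big(1-(1-\gamma)^{\lfloor\ell/\nu\rfloor}\big)P\le\mathcal R^\ell(G)\le P+\mathcal L^\ell(G).$$
Geometric convergence and uniqueness follow. In particular $P=P^*$, so $K$ is optimal.

(b) Let $\mathcal O$ be the set of tuples of invertible $A_i$ with $\|A_i\|<1$ for which the rank formulas of Theorem 1 hold for $\ell\le nL+1$, both for $G=0$ and for $G=I$. It is semialgebraic and has positive measure. For $A\in\mathcal O$, the ranges of $W(\ell)$ increase to an invariant family $\underline T$ when $G=0$, and decrease to an invariant family $\bar T$ when $G=I$. We have $\underline T\subset\bar T$ and $\underline T\ne\bar T$. Let $\underline\Pi$ and $\bar\Pi$ be the orthogonal projectors onto these families.

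Put $X=\Psi^{nL}(0)$ and $Y=\frac12(X+\bar\Pi-\underline\Pi)$. Both $Y$ and $\Psi(Y)$ have range $\bar T$, so some integer $\kappa\ge1$ satisfies
$$\Psi(Y)\ge\kappa^{-2}\bar\Pi. \tag{9}$$
Define $D=\underline\Pi+\kappa(I-\underline\Pi)$ and $\tilde A=DA$. The map associated with $\tilde A$ is $\tilde\Psi(W)=\Psi(DWD)$.

Since $D$ is the identity on $\underline T$, we have $\tilde\Psi^\ell(0)=\Psi^\ell(0)$. This sequence is bounded because $\|A_i\|<1$, and its limit $W^*$ has range $\underline T$. So the CARE for $\tilde A$ has the solution $\tilde P^*=Q+\tilde A'W^*\tilde A$, which gives the optimal cost.

Suppose that $W\ge X$ and $W\ge\kappa^{-2}\bar\Pi$. Then $DWD\ge X$ and $DWD\ge\bar\Pi-\underline\Pi$, so $DWD\ge Y$. Therefore
$$\tilde\Psi(W)\ge\Psi(X)\ge X,\qquad \tilde\Psi(W)\ge\Psi(Y)\ge\kappa^{-2}\bar\Pi .$$
The $\tilde\Psi$-orbit of $X+\bar\Pi$ thus stays above $\kappa^{-2}\bar\Pi$, and cannot converge to $W^*$. As $\tilde A$ is invertible, the CDRE for $\tilde A$ with $G=Q+\tilde A'(X+\bar\Pi)\tilde A$ do not converge to $\tilde P^*$. By (7), a stabilizing optimal feedback would force them to converge. Hence none exists.

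Finally, some fixed integer $\kappa$ satisfies (9) on a semialgebraic subset of $\mathcal O$ of positive measure. On this subset the semialgebraic map $A\mapsto\tilde A$ is injective, because $\underline T=\operatorname{Im}\tilde\Psi^{nL}(0)$, and hence $D$, can be recovered from $\tilde A$. Its image has full dimension, and so has nonempty interior. ∎

**Corollary 2.** *Under Assumption 1, for almost every $B$, case (b) occurs exactly when*
$$0\le f-q\le\beta_1(n-f). \tag{10}$$
*In particular, almost every pair $(A,B)$ is stabilizable if and only if $m>\beta_1(n-m)$.*

*Proof.* If $f<q$, then $\Phi_i(t)\ge\min\{n-f,1+\min_jt_j\}$, so only the top of $\mathcal D$ is fixed. If $f=q$, both the bottom and the top are fixed, and they differ. If $f>q$, then $\underline t=0$. When $\bar t\ne0$, the argument of Corollary 1 applied to the support of $\bar t$ gives (10). Conversely, (10) gives a nonzero $z$, supported on a maximizing set $\mathcal S$, with $z\le\Phi(z)$. Then $\bar t\ge z$.

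For the last assertion, the case $m>n$ is trivial. Otherwise take $Q=0$ and $R=0$. Then $f=m$, the CARE has the solution $0$, and every feedback is optimal. ∎

For $L=1$, condition (10) reduces to the square case $f=q$. With jumps it can hold for a whole interval of nullities.

### 3.3 The Number of Solutions of the CARE

**Theorem 3.** *Fix $\lambda_{ij},B,Q,R$. For almost every $A$ there are finitely many invariant families, the dimension vector of each is a fixed point of $\Phi$, and each is the range of at most one fixed point of $\Psi$. In particular, the CARE has finitely many solutions.*

*Proof.* Fix $t\in\mathcal D$ and let $\mathcal U=\{U\in\mathcal G_t:\Theta(U)\in\mathcal G_t\}$. For $U\in\mathcal U$, the inclusions $A_j'\Theta_j(U)\subset U_j$ impose exactly $\dim\mathcal G_t$ independent linear conditions on $A$. The pairs $(U,A)$ satisfying them therefore form a semialgebraic set of dimension at most
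$$Ln^2-\dim\mathcal G_t+\dim\mathcal U\le Ln^2.$$
By Lemma 2, the inequality is strict unless $\Phi(t)=t$. The fibre over almost every $A$ is thus finite, and it is empty unless $\Phi(t)=t$. For invertible $A$, the map $T\mapsto A'T$ embeds the invariant families of dimension $t$ in this fibre.

Now fix an $A$ with finitely many invariant families. The systems $\kappa A$, $\kappa>0$, have the same families. After the substitution $X=\kappa^2W$, their fixed point equation is $X=\kappa^2\Psi(X)$.

Let $X$ and $\hat X$ be solutions with the same nonzero range, for parameters $\kappa<\hat\kappa$. Let $\tau>0$ be maximal with $\hat X\ge\tau X$. If $\tau\le1$, then
$$\hat X\ge\hat\kappa^2\tau\Psi(X)=(\hat\kappa/\kappa)^2\tau X,$$
a contradiction. Hence $\hat X\ge X$.

If some $\kappa$ has two solutions with range $T$, their values $x'X_ix$ differ for some $i$ and some rational $x$, and so bound an open interval. For fixed $(T,i,x)$, the intervals belonging to different $\kappa$ are disjoint. So only countably many $\kappa$ have this property. Among the $A$ with finitely many families, the exceptional set is semialgebraic and meets every ray in a countable set. It is therefore null. ∎

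To state the count, let $s_\mu$ be the Schur polynomial in $r$ variables, and let $s_\mu(U)$ be its value at the eigenvalues of $U$. With normalized Haar measure on the unitary group, define
$$Z_L(p,r)=\int_{\mathrm U(r)}\Big(\sum_{p\ge\mu_1\ge\dots\ge\mu_r\ge0}|s_\mu(U)|^2\Big)^L\,dU .$$
Write $\mu^c=(p-\mu_r,\dots,p-\mu_1)$. Then $s_{\mu^c}(U)=(\det U)^p\,\overline{s_\mu(U)}$, so orthonormality of characters gives
$$Z_L(p,r)=\text{the coefficient of }s_{(Lp,\dots,Lp)}\text{ in }\Big(\sum_\mu s_\mu s_{\mu^c}\Big)^L. \tag{11}$$

We need the following known result. Represent $r$-planes in $\mathbb C^d$ as row spaces of $r\times d$ matrices $w$, and let $v(z)=(1,z,\dots,z^{d-1})'$. The Schubert cell $\Omega_\mu(z)$ consists of the planes for which the row echelon form of $w[v(z),v^{(1)}(z),\dots,v^{(d-1)}(z)]$ has its pivots in columns $\mu_r+1,\dots,\mu_1+r$.

**Lemma 3** (Eisenbud–Harris [20]; Mukhin–Tarasov–Varchenko [17], [18]). *Let $z_1,\dots,z_k$ be distinct real numbers. Let $\mu^1,\dots,\mu^k$ be partitions, each with at most $r$ parts of size at most $d-r$, such that $\sum_a|\mu^a|=r(d-r)$. Then the cells $\Omega_{\mu^a}(z_a)$ meet transversally and only in real points. The number of these points is the coefficient of $s_{(d-r,\dots,d-r)}$ in $\prod_as_{\mu^a}$.*

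**Theorem 4.** *Let Assumption 1 hold, with $L\ge2$ and all $\lambda_{ij}>0$. Put $p=(f-q)/(L-1)$, $r=n-f-p$ and*
$$M=\begin{cases}1,&\text{if }p<0\text{ or }r<0,\\ 2+Z_L(p,r),&\text{if }p\text{ and }r\text{ are positive integers},\\ 2,&\text{otherwise.}\end{cases}$$
*For almost every $(A,B)$, the CARE has at most $M$ positive semi-definite solutions. If $Lm>(L-1)n$, it has exactly $M$ on a nonempty open set of $(A,B)$.*

*Proof.* **Step 1: reduction.** By Corollary 2, almost every system is stabilizable when $Lm>(L-1)n$. The case $M=1$ is exactly the failure of (10), and it follows from Theorem 2(a).

In the other cases, the fixed points of $\Phi$ are the constant vectors with values $0$, $n-f$ and, if it is an integer, $p$. The first two values belong only to the families $0$ and $H$. Both are invariant for almost every $(A,B)$, by Theorem 1. In view of Theorem 3, it remains to count the families of dimension $p$ when $p$ and $r$ are positive integers, and to attach solutions to families.

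Let $d=n-q=Lp+r$, and let $\pi:\mathbb R^n\to\mathbb R^d$ be linear with kernel $\operatorname{Im}Q_1$. Choose an $n\times(p+r)$ basis matrix $h_j$ of $H_j$, and put
$$\Gamma_j=\pi h_j,\qquad \Gamma_j^+=\pi A_j'h_j .$$
In these bases, an invariant family of dimension $p$ is a tuple of spaces $T_j\in\mathrm{Gr}(p,p+r)$ such that
$$T_j=\Gamma_j^{-1}(S)\ \text{ for all }j,\qquad S=\sum_j\Gamma_j^+T_j. \tag{12}$$
The map $(A,B,h)\mapsto(\Gamma,\Gamma^+)$ is a submersion, and its image contains all tuples in which the $\Gamma_j$ have full column rank. The number of families does not depend on $h$. For statements about null sets and open sets, we may therefore treat $(\Gamma,\Gamma^+)$ as free data.

**Step 2: the upper bound.** Work over $\mathbb C$, on the variety
$$\mathcal X=\mathrm{Gr}(Lp,d)\times\mathrm{Gr}(p,p+r)^L,$$
which has dimension $2Lpr$. Let $\mathcal V$ be the quotient bundle $\mathbb C^d/S$, of rank $r$, and let $\mathcal T_j$ be the tautological bundles of rank $p$. The conditions
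$$\Gamma_jT_j\subset S,\qquad\Gamma_j^+T_j\subset S\qquad(j=1,\dots,L) \tag{13}$$
define the zero set of a section of $\bigoplus_j\operatorname{Hom}(\mathcal T_j,\mathcal V)^{\oplus2}$, a bundle of rank $2Lpr$.

The tuples $(\Gamma,\Gamma^+,S,T)$ satisfying (13) form a vector bundle over $\mathcal X$. Its total space is irreducible and has the same dimension as the space of data. On it, (12) is a Zariski open condition. This condition holds when the $\Gamma_j^+T_j$ are independent $p$-planes in $S$ and each $\Gamma_j$ induces an isomorphism $\mathbb C^{p+r}/T_j\to\mathbb C^d/S$, so it is not empty. Hence, for data outside a proper subvariety, (13) has finitely many solutions and all of them satisfy (12).

Every invariant family of dimension $p$ gives a solution of (13), after enlarging $S$ to dimension $Lp$ if necessary. The number of such families is therefore at most the top Chern number of the bundle.

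We compute this number by the standard rules of [21, Chapter 14]. With Schur polynomials evaluated at Chern roots, the dual Cauchy identity reads
$$c_{pr}(\operatorname{Hom}(\mathcal T_j,\mathcal V))=\sum_\mu s_\mu(\mathcal V)\,s_{\hat\mu}(\mathcal T_j^*),$$
where $\hat\mu$ is the conjugate partition of $\mu^c$. Square this class and integrate over the $j$th factor $\mathrm{Gr}(p,p+r)$. By duality of Schubert classes, the result is $\sum_\mu s_\mu(\mathcal V)s_{\mu^c}(\mathcal V)$. Integration over $\mathrm{Gr}(Lp,d)$ then extracts the coefficient (11). The Chern number is thus $Z_L(p,r)$, which proves the upper bound.

**Step 3: all families can be real.** Fix distinct real numbers $z_1,\dots,z_{2L}$. Let
$$E_j=[v(z_{2j}),\dots,v^{(p+r-1)}(z_{2j})],$$
and let $\Gamma_j$ be the analogous matrix at $z_{2j-1}$, with its columns in reverse order. Set
$$\Gamma_j^+=E_j\operatorname{diag}(\varepsilon,\dots,\varepsilon^{p+r}).$$
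If $w\Gamma_j$ and $w\Gamma_j^+$ have the same $r$-dimensional row space for every $j$, then $S=\ker w$ and $T_j=\ker w\Gamma_j$ solve (13).

For each $j$, choose a partition $\mu^j$ with at most $r$ parts, each at most $p$. Let $I_j\subset\{1,\dots,p+r\}$ be its pivot set. Where possible, normalize $w\Gamma_j$ and $wE_j$ by row operations so that their columns $I_j$ form the identity. Denote the remaining entries by $\phi^j_{ab}$ and $\psi^j_{ab}$, respectively, with $a\in I_j$ and $b\notin I_j$. For $\varepsilon\ne0$, equality of the row spaces becomes
$$\phi^j_{ab}=\varepsilon^{b-a}\psi^j_{ab}\quad(b>a),\qquad \psi^j_{ab}=\varepsilon^{a-b}\phi^j_{ab}\quad(b<a). \tag{14}$$
These are $Lpr=r(d-r)$ equations, and they remain meaningful at $\varepsilon=0$.

At $\varepsilon=0$, the second group consists of the coordinate equations of the cell $\Omega_{\mu^j}(z_{2j})$. Because of the reversed columns, the first group consists of those of $\Omega_{(\mu^j)^c}(z_{2j-1})$. By Lemma 3, all solutions are real and have nonsingular Jacobian. Different tuples $(\mu^j)$ give different points, since distinct cells of one flag are disjoint. Summing over all tuples and using (11), we obtain exactly $Z_L(p,r)$ points.

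By the implicit function theorem, these points persist as distinct real solutions for a small fixed $\varepsilon\ne0$ and for all data near $(\Gamma,\Gamma^+)$. By Step 2, for almost all such data they satisfy (12), and so define distinct invariant families.

**Step 4: from families to solutions.** Let $Lm>(L-1)n$. By Steps 1 and 3, there is a set of $(A,B)$ of positive measure with $M$ invariant families. After removing a null set, $(\kappa A,B)$ is stabilizable for every integer $\kappa\ge1$.

Let $\Pi$ be the orthogonal projector onto one of the families, $T$. Then $\Psi(\Pi)$ has range $T$, so $\Psi(\Pi)\ge\kappa^{-2}\Pi$ for all large $\kappa$. The map associated with $\kappa A$ is $W\mapsto\Psi(\kappa^2W)$. Its orbit from $\kappa^{-2}\Pi$ is therefore nondecreasing, has constant range $T$, and is bounded by stabilizability. By Lemma 1, it converges to a fixed point with range $T$.

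One integer $\kappa$ serves all $M$ families on a subset of positive measure. In view of the upper bound, the semialgebraic set of systems with exactly $M$ solutions has positive measure. It therefore has nonempty interior. ∎

**Remark 3.** The many solutions are not an effect of the pseudoinverse. For a generic family of dimension $p$, the space $\operatorname{Im}\mathcal E_i(P)$ has dimension $q+Lp=f+p$ and meets $H_i$ in dimension $p$. Lemma 1 then gives $R_i+B_i'\mathcal E_i(P)B_i>0$. Nor are they caused by unobservability. If $q\ge1$, almost every $A$ makes each pair $(Q_i,A_i)$ observable, so the exact observability assumed in [5] holds.

**Corollary 3.** *Let $r\ge2$, $L=2$, all $\lambda_{ij}>0$, $Q=0$, $f=30(r-1)$ and $m=n=2f+r$, under Assumption 1. On a nonempty open set of $(A,B)$, the CARE has a finite number of positive semi-definite solutions that exceeds $2^{r(r-1)/2}$.*

*Proof.* Here $p=f$. Put $b=r(r-1)/2$ and $\mu=30(r-1,\dots,1,0)$. By Weyl's formula, the representation $V_\mu$ with character $s_\mu$ has dimension $31^b$. The highest weights in $V_\mu\otimes V_\mu^*$ have entries in $[-p,p]$. Each irreducible summand therefore has dimension at most
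$$\prod_{k=1}^{r-1}\frac{(61(r-1))^k}{k!}\le61^be^{(r-1)^2}\le(61e^2)^b.$$
The integral $\int|s_\mu|^4\,dU$ is at least the number of summands, counted with multiplicity. Hence $Z_2(p,r)\ge(961/(61e^2))^b>2^b$, and Theorem 4 applies. ∎

**Remark 4.** For $L=1$, under Assumption 1, several solutions occur on a set of positive measure only if $f=q$. The invariant families are then invariant subspaces of a generic square matrix of order $n-q$, so there are at most $2^{n-q}$ solutions. A second mode thus changes the exponent from linear to quadratic in $n$.

## 4 Numerical Examples

**Example 1.** Take two modes with $\lambda_{22}=0$ and the other probabilities positive. Then
$$\beta_0=\beta_1=\max_{y\in[0,1]^2}\min\{y_2,\,y_1-y_2\}=\tfrac12 .$$
Let $Q=0$, $R=0$, $G=I$ and $m=2$, so that (6) reads $n\ge6$. For $n=6$, the generic ranks of $(P_1(\ell),P_2(\ell))$, $\ell\ge1$, are
$$(4,4),\ (4,2),\ (4,2),\ \dots,$$
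and the optimal control is unique at every horizon. For $n=5$ they are
$$(3,3),\ (3,1),\ (2,1),\ (1,0),\ (0,0),\ \dots$$
By (4), the optimal control is unique for $N\le3$ and is not unique for $N=4$.

**Example 2.** Let $n=m=3$, $L=2$, $\lambda_{ij}=\frac12$, $Q_i=0$ and $R_i=\operatorname{diag}(0,1,1)$. Then $p=r=1$ and $M=2+Z_2(1,1)=6$. Write $S_{ab}$ for the matrix exchanging coordinates $a$ and $b$, and take
$$A_1=2S_{23},\qquad A_2=2S_{13},\qquad B_1=I,\qquad B_2=S_{12}.$$
Substitution in (8) verifies six solutions. They are $P=0$, the pair
$$P_1=\operatorname{diag}(0,\tfrac{14}5,\tfrac73),\qquad P_2=\operatorname{diag}(\tfrac{14}5,0,\tfrac73),$$
and the four pairs
$$P_1=v_1v_1',\quad P_2=v_2v_2',\qquad v_1=(0,1,\pm1)',\quad v_2=(1,0,\pm1)',$$
with independent signs. For the last four, the free input in mode $i$ cancels the term of the other mode, and the remaining minimum is $(v_i'A_ix)^2/4=(v_i'x)^2$.

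## 5 Conclusions

For almost all state matrices, the singular LQR problem for MJLS is governed by the integer map (2). Its orbits give the ranks of the CDRE and decide uniqueness of the optimal control. Its fixed points decide whether a solvable CARE generically yields a stabilizing optimal feedback. For positive transition probabilities and mode-independent weights, the generic number of solutions is bounded through a divisibility condition and a Schubert number, and the bound is sharp when $Lm>(L-1)n$. We have not determined the sharp count for other transition graphs. Structured state matrices, such as one matrix shared by all modes, may lie in the exceptional null sets.
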